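\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\mP}{\mathcal P}
\newcommand{\FS}{\mathcal F}
\newcommand{\Diff}{\mathcal B}
\newcommand{\GM}{\mathcal S}
\newcommand{\MS}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\Ha}{\mathcal H_a}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title[Convex signal classes and rigidity]{Convexity of signal classes under transport transforms: rigidity from a single template}
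\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{convexity, transport transforms, convex groups, linear optimal transport, rigidity}

\begin{document}

\begin{abstract}
Transport transforms are useful in classification because they send certain classes of deformed signals to convex sets. Aldroubi, Li and Rohde showed that in dimension $d\ge2$ the usual reason for this, the composition property, holds for all templates only under translations and isotropic scalings. They asked whether convexity can occur for other reasons. We characterize convexity without assuming the composition property, and show that one template suffices. For any reference and a generic template, an arbitrary set of $C^1$ diffeomorphisms generates a convex class exactly when it acts as one fixed deformation followed by a convex set of translations and isotropic scalings. We also prove a stability estimate with optimal exponent. Finally, we list all groups that partition the transform space into convex classes when $d\ge2$, and all closed such groups of increasing diffeomorphisms when $d=1$.
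\end{abstract}

\maketitle

\section{Introduction}

A transport transform represents a signal $p$, regarded as a probability density on $\R^d$, by the optimal transport map $\widehat p$ from a fixed reference $r$ to $p$. It is called the Cumulative Distribution Transform (CDT) when $d=1$ \cite{park} and the Linear Optimal Transport (LOT) transform when $d\geq2$ \cite{wang}. When a class of signals has a convex image, linear methods of classification and estimation become available \cite{park,rubaiyat}.

Aldroubi, Li and Rohde \cite{ALR} studied this effect for \emph{algebraic generative models}. Such a model consists of a template $p$ and a set $\MS$ of diffeomorphisms, and its transformed class is
\[
\widehat\GM_{p,\MS}=\{\widehat{p_h}\mid h\in\MS\},\qquad p_h=|\det J_h|\,p\circ h .
\]
This class is convex if $\MS^{-1}=\{h^{-1}\mid h\in\MS\}$ is convex and every $h\in\MS$ has the \emph{composition property}
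\begin{equation}\label{eq:comp}
\widehat{p_h}=h^{-1}\circ\widehat p .
\end{equation}
The purpose of this paper is to determine when $\widehat\GM_{p,\MS}$ is convex if \eqref{eq:comp} is not assumed.

\subsection{An overview of earlier work}

\subsubsection{The composition property}
Let $\Ha$ be the group of maps $x\mapsto ax+u$ with $a>0$ and $u\in\R^d$. Its elements satisfy \eqref{eq:comp} for all templates \cite{ALR,MC}. The main multi-dimensional result of \cite{ALR}, Theorem 4.4 there, is the converse: for $d\ge2$, a diffeomorphism that is the gradient of a convex function and satisfies \eqref{eq:comp} for all $p$ lies in $\Ha$. This restricts one mechanism for convexity, and \cite[Section 5.2]{ALR} asks whether there are others.

More deformations satisfy \eqref{eq:comp} when the template is suitably related to the reference. Examples are the coordinatewise and radial families of Boissard, Le Gouic and Loubes \cite{BLL}, the planar group of \cite[Section 4.1]{ALR}, and the shears of Khurana, Kannan, Cloninger and Moosm\"uller \cite{KKCM}. The last paper also derives from \eqref{eq:comp} necessary conditions on the Jacobians for a fixed regular template.

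\subsubsection{Approximate convexity}
Moosm\"uller and Cloninger \cite{MC} proved that convex families close to $\Ha$ generate almost convex classes. Their argument rests on H\"older estimates for the transform \cite{MDC}, which have since been improved considerably \cite{LM,OAI}. These are sufficient conditions. We know of no earlier result for $d\ge2$ that recovers the structure of $\MS$ from exact or approximate convexity alone.

\subsection{Contributions}

\subsubsection{A characterization of convexity in dimension $d\ge2$}
Our main result, Theorem \ref{thm:main}, strengthens Theorems 4.3 and 4.4 of \cite{ALR} in three ways. The composition property is no longer assumed. The deformations are arbitrary $C^1$ diffeomorphisms. And the condition on all templates is replaced by a condition on a single one, taken from a dense $G_\delta$ set that does not depend on $\MS$. No regularity of the reference is required.

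\subsubsection{Stability}
Suppose that a uniformly bi-Lipschitz family contains the identity and that its classes contain their midpoints up to an error $\delta$. Then each member of the family is uniformly within $C\delta^2$ of $\Ha$, and the exponent $2$ is optimal (Theorem \ref{thm:stab}).

\subsubsection{Convex partitions}
For $d\ge2$ we list the groups all of whose classes are convex (Corollary \ref{cor:groups}). Every other group has two distinct classes that no linear classifier separates. For $d=1$ we classify the closed convex groups of increasing diffeomorphisms (Theorem \ref{thm:1d}). This answers, up to closure, the classification question of \cite[Section 5.2]{ALR}.

\subsection{Paper organization}
Section \ref{sec:prelim} fixes notation and recalls what we need from optimal transport. Section \ref{sec:1d} treats the CDT. Section \ref{sec:multi}, which does not depend on Section \ref{sec:1d}, treats the LOT transform and contains the main theorem. In both sections the proofs follow the statements. Section \ref{sec:summary} gives a summary and some open questions.

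\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Signals and transforms}
We mostly use the notation of \cite{ALR}. The set of compactly supported probability densities on $\R^d$ is $\mP_d$, and a density is identified with the measure it defines. We fix an arbitrary reference $r\in\mP_d$, put $d\rho=r\,dx$, and write $\|\cdot\|$ for the norm of $L^2(\rho;\R^d)$. The following facts are standard; see \cite{brenier}, \cite[Theorem 2.12]{V1} and \cite[Corollary 5.23]{V2}.

\begin{theorem}\label{thm:brenier}
For every compactly supported probability measure $\mu$ there is a $\rho$-a.e.\ unique map $T_\mu$ that is the gradient of a convex function on $\R^d$ and pushes $\rho$ forward to $\mu$. If $\mu_k\to\mu$ weakly and the supports lie in a fixed compact set, then $\|T_{\mu_k}-T_\mu\|\to0$.
\end{theorem}

The transform of $p\in\mP_d$ is $\widehat p=T_p$, and $\widehat\mP_d$ is the set of all transforms. If $T=\nabla\phi$ with $\phi$ convex and differentiable at $x$ and $x'$, then
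\begin{equation}\label{eq:mono}
(T(x)-T(x'))\cdot(x-x')\ge0,\quad\text{with equality only if }T(x)=T(x').
\end{equation}
Indeed, equality forces $\phi(x')=\phi(x)+T(x)\cdot(x'-x)$, which makes $T(x)$ a subgradient at $x'$. We write $\eta_\eps$ for a smooth probability density whose support is the closed ball $\overline B(0,\eps)$.

\subsection{Generative models}
Let $\Diff$ be the group of $C^1$ diffeomorphisms of $\R^d$, and let $\FS_d^G$ consist of those that are gradients of convex functions. For $h\in\Diff$ we have $p_h=(h^{-1})_\#p$. Uniqueness in Theorem \ref{thm:brenier} gives the known identity \cite{park,ALR,MC}
\begin{equation}\label{eq:known}
T_{L_\#\mu}=L\circ T_\mu\qquad\text{if }L\in\Ha,\text{ or if }d=1\text{ and }L\in\FS_1^G .
\end{equation}

\section{The CDT and convex groups in one dimension}\label{sec:1d}

The set $\FS_1^G$ is the group of increasing $C^1$ diffeomorphisms of $\R$. We give it the topology of locally uniform convergence.

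\begin{definition}
Let $F\subset\R$ be closed, let $\cJ$ be a set of components of $\R\setminus F$, and let $\cA$ be a set of affine bijections between components of $\R\setminus F$. Then $\cH(F,\cJ,\cA)$ is the set of $g\in\FS_1^G$ such that
\begin{enumerate}[(1)]
\item $g$ fixes every point of $F$;
\item $g$ is affine on every interval in $\cJ$;
\item $g\circ\alpha=\alpha\circ g$ on the domain of every $\alpha\in\cA$.
\end{enumerate}
\end{definition}

By (1), $g$ maps each component onto itself. The three conditions are then preserved by composition, inversion, convex combinations and limits. So $\cH(F,\cJ,\cA)$ is a closed convex subgroup. There are no others.

\begin{theorem}\label{thm:1d}
The closure in $\FS_1^G$ of any convex subgroup has the form $\cH(F,\cJ,\cA)$. For a closed subgroup $\cH\subset\FS^G_1$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\widehat\GM_{p,\cH}$ is convex for every $p\in\mP_1$;
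\item $\cH$ is convex;
\item $\cH=\cH(F,\cJ,\cA)$ for some $F,\cJ,\cA$.
\end{enumerate}
\end{theorem}

\begin{example}
Each of the relations $g(x+1)=g(x)+1$, $g(-x)=-g(x)$ and $g(2x)=2g(x)$ defines a closed convex subgroup. None of these three appears in \cite[Example 1]{ALR}.
\end{example}

\begin{remark}
Closedness is needed for (i)$\Rightarrow$(ii). The maps in $\FS_1^G$ that equal an integer translation near $+\infty$ form a non-convex group. On every compact interval this group has the same restrictions as $\FS_1^G$, so all its classes are convex. The ``only if'' parts of \cite[Theorem 3.2 and Corollary 3.3]{ALR} should therefore be read as statements about restrictions to compact intervals.
\end{remark}

\subsection{Proofs of Section \ref{sec:1d}}
Let $\cH$ be a convex subgroup. Let $F$ be its set of common fixed points, $\cJ$ the set of components of $\R\setminus F$ on which all its elements are affine, and $\cA$ the set of all affine bijections between components that commute with $\cH$. Then $\cH\subset\cH^*:=\cH(F,\cJ,\cA)$.

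Let $V$ be the closure in $C(\R)$ of the convex cone $V_0=\{s(h-\id)\mid s\ge0,\ h\in\cH\}$. If $v\in V_0$, then $\id+tv\in\cH$ for all small $t>0$. Write $x\sim y$ if $h'(x)=h'(y)$ for all $h\in\cH$. The second half of the next lemma is the usual localization argument for modules of continuous functions \cite{nachbin}.

\begin{lemma}\label{lem:module}
$V$ is a vector space. If $w\in C(\R)$ agrees on each equivalence class $X$ of $\sim$ with some $v_X\in V$, then $w\in V$.
\end{lemma}

\begin{proof}
Let $v\in V_0$, $h\in\cH$ and $f_t=\id+tv$. As $t\downarrow0$ we have, locally uniformly,
\[
\frac{f_t^{-1}-\id}{t}=-v\circ f_t^{-1}\to-v,\qquad \frac{h\circ f_t-h}{t}\to h'v .
\]
The first limit shows that $V$ is a vector space. The second then shows that $V$ is stable under multiplication by polynomials in the functions $h'$.

Fix a compact interval $K$ and $\eps>0$. Define $\pi:K\to\R^{\cH}$ by $\pi(x)=(h'(x))_h$. The compact Hausdorff space $Q=\pi(K)$ is covered by the open sets
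\[
Q\setminus\pi\big(\{x\in K\mid |v_X(x)-w(x)|\ge\eps\}\big).
\]
A finite subordinate partition of unity $(\chi_j)$ gives $|w-\sum_j(\chi_j\circ\pi)v_{X_j}|<\eps$ on $K$. By the Stone--Weierstrass theorem, each $\chi_j\circ\pi$ is a uniform limit on $K$ of polynomials in the $h'$. Hence $w\in V$.
\end{proof}

\begin{lemma}\label{lem:tangent}
If $g\in\cH^*$, then $w=g-\id$ belongs to $V$.
\end{lemma}

\begin{proof}
For $x\notin F$ let $I_x$ be the component containing $x$. The orbit $\cH x$ is convex, and $x$ lies strictly between $h(x)$ and $h^{-1}(x)$ whenever $h(x)\ne x$. So all orbits in $I_x$ are open, and therefore $\cH x=I_x$. For $x,y\notin F$ consider the convex set
\[
O=\{(h(x),h(y))\mid h\in\cH\},
\]
whose projections are $I_x$ and $I_y$. Call $x$ and $y$ \emph{linked} if $O$ lies in a line.

If they are linked, $O$ is the graph of an affine bijection $\alpha:I_x\to I_y$. Since $O$ is $\cH$-invariant, $\alpha\in\cA$. Writing $\alpha'$ for its slope, we obtain
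\begin{equation}\label{eq:linked}
w(y)=\alpha'w(x)\quad\text{and}\quad v(y)=\alpha'v(x)\ \text{ for all }v\in V .
\end{equation}

Suppose instead that $x\sim y$ and that they are not linked. Then $O$ has interior points. The identity $k'(h(x))=(k\circ h)'(x)/h'(x)$ shows that $\sim$ is $\cH$-invariant, so all pairs in $O$ are equivalent. Hence some open subinterval of $I_x$ lies in one class. By transitivity on $I_x$, every $h'$ is locally constant there, so $I_x\in\cJ$. Likewise $I_y\in\cJ$. Moreover $\{(v(x),v(y))\mid v\in V\}=\R^2$.

We now check the hypothesis of Lemma \ref{lem:module} for a class $X$. Both $w$ and all elements of $V$ vanish on $F$, so we may assume $X\setminus F\neq\emptyset$. If some $x\in X\setminus F$ is linked to all points of $X\setminus F$, choose $v\in V$ with $v(x)=w(x)$. Then $v=w$ on $X$ by \eqref{eq:linked}.

Otherwise, the previous discussion shows that $X\setminus F$ lies in $J=\bigcup\cJ$ and that $\dim V|_J\ge2$. An interval in $\cJ$ is unbounded, since an affine map with two fixed points is the identity. So $\cJ$ consists of $\R$ or of at most two half-lines. The continuous functions that vanish on $F$ and are affine on each member of $\cJ$ therefore restrict to a space of dimension at most two on $J$. This space contains $V|_J$ and $w|_J$, so $w|_J\in V|_J$.
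\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1d}]
We show that $\cH$ is dense in $\cH^*$. Let $g\in\cH^*$ and, for $0\le t\le1$, put
\[
g_t=(1-t)\id+tg,\qquad w_t=g\circ g_t^{-1}-g_t^{-1}.
\]
Then $g_{t+s}=(\id+sw_t)\circ g_t$. Since $\cH^*$ is a convex group, Lemma \ref{lem:tangent} gives $w_t\in V$.

Fix a compact interval $K$, and a compact interval $K'$ containing all points within distance $1$ of $\bigcup_tg_t(K)$. On $K'$ the $w_t$ have a common Lipschitz constant $\Lambda$ and form a compact set in the uniform norm. Given $0<\eps<e^{-\Lambda}$, choose a finite set $E\subset V_0$ such that every $w_t$ is within $\eps$ of an element of $E$ on $K'$. Take $n$ so large that $\id+v/n\in\cH$ for all $v\in E$.

Let $v_j\in E$ approximate $w_{j/n}$. Define $h_0=\id$ and $h_{j+1}=(\id+v_j/n)\circ h_j\in\cH$. As long as the error $e_j=\sup_K|h_j-g_{j/n}|$ is at most $1$, we have
\[
e_{j+1}\le(1+\Lambda/n)e_j+\eps/n .
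\]
By induction $e_j\le \eps\frac jn(1+\Lambda/n)^j\le\eps e^\Lambda<1$ for $j\le n$. Thus $|h_n-g|\le\eps e^\Lambda$ on $K$. This proves the first assertion and (ii)$\Leftrightarrow$(iii).

The implication (ii)$\Rightarrow$(i) follows from \eqref{eq:known}. Conversely, apply (i) and \eqref{eq:known} to the uniform density on $[-n,n]$. Every convex combination of elements of $\cH$ then agrees on $[-n,n]$ with an element of $\cH$. Since $n$ is arbitrary and $\cH$ is closed, (ii) follows.
\end{proof}

\section{The LOT transform and convex classes in multi-dimensions}\label{sec:multi}

Throughout this section $d\ge2$, and $\Omega$ is the closure of a nonempty bounded connected open set. Let $\mP(\Omega)$ be the set of signals supported in $\Omega$. It is a complete metric space under the $L^1$ distance.

\begin{theorem}\label{thm:main}
There is a dense $G_\delta$ set $\cG\subset\mP(\Omega)$, depending only on $r$ and $\Omega$, such that every $p\in\cG$ has the following properties.
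\begin{enumerate}[(a)]
\item Let $\MS\subset\Diff$ and $h_0\in\MS$. Then $\widehat\GM_{p,\MS}$ is convex if and only if there is a convex set $\cC\subset\Ha$ with
\[
\{h^{-1}|_\Omega\mid h\in\MS\}=\{L\circ h_0^{-1}|_\Omega\mid L\in\cC\}.
\]
\item Let $h,h_1,\dots,h_k\in\Diff$. If $\widehat{p_h}=\sum_it_i\widehat{p_{h_i}}$ with all $t_i>0$, then $h_i^{-1}=L_i\circ h^{-1}$ on $\Omega$ for some $L_i\in\Ha$.
\item A map $h\in\Diff$ satisfies \eqref{eq:comp} for this $p$ if and only if $h^{-1}$ agrees on $\Omega$ with an element of $\Ha$.
\end{enumerate}
\end{theorem}

Nothing can be said outside $\Omega$, since $p_h$ depends only on $h^{-1}|_\Omega$. Applying (c) to larger and larger balls recovers \cite[Theorem 4.4]{ALR}.

\begin{remark}\label{rem:generic}
Some templates must be excluded. For instance, if $p=r$, every $h\in\FS_d^G$ satisfies \eqref{eq:comp}. Theorem \ref{thm:main} says that all such exceptions together form a meagre subset of $\mP(\Omega)$.

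Suppose that $\MS$ fails the condition in (a) and that $\MS^{-1}|_\Omega$ is compact in the uniform norm. By Theorem \ref{thm:brenier}, the templates with a convex class form a closed set, and this set misses $\cG$. So convexity fails on an open dense set of templates. In particular it fails for a dense set of templates that are smooth and positive on $\Omega$.
\end{remark}

If convexity is required for all templates, smooth ones suffice even without compactness.

\begin{theorem}\label{thm:all}
Let $\MS\subset\Diff$ and $h_0\in\MS$. The following are equivalent:
\begin{enumerate}[(i)]
\item $\widehat\GM_{p,\MS}$ is convex for every $p\in\mP_d$;
\item $\widehat\GM_{p,\MS}$ is convex for every $p\in\mP_d\cap C^\infty(\R^d)$;
\item $\MS^{-1}=\{L\circ h_0^{-1}\mid L\in\cC\}$ for a convex set $\cC\subset\Ha$.
\end{enumerate}
\end{theorem}

Thus convexity for all templates can hold without \eqref{eq:comp}, but only through the change of template $p\mapsto p_{h_0}$. If $\id\in\MS$, it implies \eqref{eq:comp}.

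\begin{corollary}\label{cor:groups}
For a subgroup $\cH\subset\Diff$, the following are equivalent:
\begin{enumerate}[(i)]
\item all classes $\widehat\GM_{p,\cH}$, $p\in\mP_d$, are convex;
\item any two distinct classes have disjoint convex hulls;
\item $\cH$ is the group of translations by the vectors of a linear subspace, or the group of all elements of $\Ha$ that map a given affine subspace onto itself.
\end{enumerate}
\end{corollary}

\subsection{Stability}
We measure the failure of convexity by
\[
\delta(\MS)=\sup_{p\in\mP(\Omega)}\ \sup_{h_0,h_1\in\MS}\ \inf_{h\in\MS}\Big\|\tfrac12\big(\widehat{p_{h_0}}+\widehat{p_{h_1}}\big)-\widehat{p_h}\Big\| .
\]
A map $g$ is \emph{$\Lambda$-bi-Lipschitz} on $\Omega$ if $\Lambda^{-1}|y-y'|\le|g(y)-g(y')|\le\Lambda|y-y'|$ for all $y,y'\in\Omega$.

\begin{theorem}\label{thm:stab}
Let $\id\in\MS\subset\Diff$, and suppose that all elements of $\MS^{-1}$ are $\Lambda$-bi-Lipschitz on $\Omega$. Then
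\[
\sup_{h\in\MS}\ \inf_{L\in\Ha}\ \max_\Omega|h^{-1}-L|\le C\Lambda\,\delta(\MS)^2,
\]
where $C$ depends only on $r$ and $\Omega$. When $r$ is the uniform density on the unit ball, the exponent $2$ cannot be replaced by a larger one.
\end{theorem}

\begin{remark}
Some uniform control on $\MS$ is necessary, because $\delta(\Diff)=0$. Indeed, let $\nabla\phi$ be the optimal map from $p$ to a compactly supported $\mu$. The diffeomorphisms $\nabla(\phi*\eta_\eps)+\eps\,\id$ push $p$ to measures whose transforms tend to $T_\mu$. In particular, Theorems \ref{thm:main} and \ref{thm:all} are not limiting cases of Theorem \ref{thm:stab}.
\end{remark}

\subsection{Proofs of Section \ref{sec:multi}}

\subsubsection{Proof of Theorem \ref{thm:main}}
For maps $S,T\in L^2(\rho;\R^d)$, write $S\preceq_nT$ if
\begin{equation}\label{eq:dom}
(S(x)-S(x'))\cdot(x-x')\le n\,|T(x)-T(x')|\quad\text{for $\rho\otimes\rho$-a.e. }(x,x').
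\end{equation}
The theorem rests on the following proposition, proved in the next subsection.

\begin{proposition}\label{prop:key}
There is a dense $G_\delta$ set $\cG\subset\mP(\Omega)$ with the following property. If $p\in\cG$, $g_0,g_1\in\Diff$ and $T_{g_{1\#}p}\preceq_nT_{g_{0\#}p}$ for some $n$, then $g_1=L\circ g_0$ on $\Omega$ for some $L\in\Ha$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $p\in\cG$, and let $R$ be the diameter of the support of $r$.

(b) Put $T=\widehat{p_h}$ and $T_i=\widehat{p_{h_i}}$. By \eqref{eq:mono}, for almost every $(x,x')$,
\[
t_i(T_i(x)-T_i(x'))\cdot(x-x')\le(T(x)-T(x'))\cdot(x-x')\le R\,|T(x)-T(x')| .
\]
So $T_i\preceq_nT$ for large $n$, and Proposition \ref{prop:key} applies.

(c) The map $h^{-1}$ is Lipschitz on $\Omega$, so \eqref{eq:comp} gives $\widehat{p_h}\preceq_n\widehat p$ for large $n$. Apply Proposition \ref{prop:key} with $g_0=\id$. The converse is \eqref{eq:known}.

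(a) Suppose that the class is convex, and let $h_1\in\MS$. The midpoint of $\widehat{p_{h_0}}$ and $\widehat{p_{h_1}}$ equals some $\widehat{p_h}$. Since $\Ha$ is a group, (b) gives $h_1^{-1}=L\circ h_0^{-1}$ on $\Omega$ with $L\in\Ha$. So the identity in (a) holds for some set $\cC\subset\Ha$.

Whenever that identity holds, \eqref{eq:known} gives $\widehat\GM_{p,\MS}=\{L\circ\widehat{p_{h_0}}\mid L\in\cC\}$. The map $L\mapsto L\circ\widehat{p_{h_0}}$ is linear on the space of affine maps. It is injective because $p_{h_0}$ is a density. Hence the class is convex if and only if $\cC$ is.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:key}}
The idea is to add to the template many small atoms of distinct masses along a segment. Relation \eqref{eq:dom} then forces both transforms to assign the same cell to each atom. This is impossible if $g_0$ and $g_1$ send the segment in different directions.

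The fact that the affine pieces of a convex function constrain its summands goes back at least to Johansen \cite{johansen}. Perturbing a density so as to defeat all bi-Lipschitz maps with a given constant is familiar from the prescribed Jacobian problem \cite{BK,mcmullen,DKK}. We use no results from these papers.

\begin{lemma}\label{lem:local}
Let $D\subset\R^d$ be open and connected, and let $g_0,g_1\in\Diff$. Suppose that $J_{g_1}(y)e$ is a positive multiple of $J_{g_0}(y)e$ for all $y\in D$ and $e\ne0$. Then $g_1=L\circ g_0$ on $\overline D$ for some $L\in\Ha$.
\end{lemma}

\begin{proof}
Every nonzero vector is an eigenvector of $J_{g_0}(y)^{-1}J_{g_1}(y)$, so this matrix is scalar. Hence $f=g_1\circ g_0^{-1}$ has Jacobian $\lambda(x)I$ on $g_0(D)$, with $\lambda>0$. We finish as in \cite{ALR}. On a cube in $g_0(D)$, each $f_i$ depends only on $x_i$, so $\lambda(x)=f_1'(x_1)=f_2'(x_2)$ is constant there. Connectedness and continuity give the claim.
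\end{proof}

We shall use the following fact twice. If $q\geq 0$ is integrable and not a.e.\ zero, then
\begin{equation}\label{eq:auto}
z\mapsto\int q(x+z)q(x)\,dx\quad\text{has a positive lower bound near }z=0 .
\end{equation}
Indeed, the same integral for $\min(q,1)\in L^2(\R^d)$ is continuous in $z$ and positive at $0$.

\begin{lemma}\label{lem:cone}
Let $\Gamma\subset\R^d$ be a nonempty open cone and let $0<m<1$. There is $\kappa>0$ such that every set $E$ with $\rho(E)=m$ satisfies
\[
(\rho\otimes\rho)\{(x,x')\in E\times E\mid x-x'\in\Gamma\}\ge\kappa .
\]
\end{lemma}

\begin{proof}
The kernel $\mathbf 1_\Gamma(x-x')$ defines a Hilbert--Schmidt operator on $L^2(\rho)$. Therefore
\[
Q(f)=\iint\mathbf 1_\Gamma(x-x')f(x)f(x')\,d\rho(x)\,d\rho(x')
\]
is weakly sequentially continuous. It attains its minimum on the weakly compact set $\{0\le f\le1,\ \int f\,d\rho=m\}$. The minimum is positive by \eqref{eq:auto} with $q=fr$, since $\Gamma$ meets every ball around $0$ in a set of positive measure.
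\end{proof}

A \emph{test} is a tuple $\tau=(n,a,b,Z)$. Here $n$ is a positive integer, $a\ne b$ are rational points with $[a,b]$ in the interior of $\Omega$, and $Z$ is an open ball with rational center and radius. There are countably many tests.

Let $K_\tau$ be the set of pairs $(g_0,g_1)$ of $n$-bi-Lipschitz maps $\Omega\to\overline B(0,n)$ such that
\begin{equation}\label{eq:test}
z\cdot\big(g_0(y')-g_0(y)\big)\ \ge\ 0\ \ge\ z\cdot\big(g_1(y')-g_1(y)\big)
\end{equation}
whenever $z\in Z$ and $y$ strictly precedes $y'$ on the segment from $a$ to $b$. This set is compact by the Arzel\`a--Ascoli theorem. Since $Z$ is open and the maps are injective, both inequalities in \eqref{eq:test} are in fact strict.

Let $N_\tau$ be the set of probability measures $\mu$ on $\Omega$ such that $T_{g_{1\#}\mu}\preceq_nT_{g_{0\#}\mu}$ for at least one pair in $K_\tau$.

\begin{lemma}\label{lem:nowhere}
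For every test $\tau$, the set $N_\tau\cap\mP(\Omega)$ is closed and nowhere dense in $\mP(\Omega)$.
\end{lemma}

\begin{proof}
\emph{Step 1: $N_\tau$ is weakly closed.} Let $\mu_k\in N_\tau$ converge weakly to $\mu$, with corresponding pairs $(g_0^k,g_1^k)$. Along a subsequence these pairs converge uniformly to some $(g_0,g_1)\in K_\tau$. Then $(g_i^k)_\#\mu_k\to g_{i\#}\mu$ weakly, with supports in $\overline B(0,n)$. By Theorem \ref{thm:brenier} the optimal maps converge in $L^2(\rho)$, and hence $\rho$-a.e.\ along a further subsequence. So \eqref{eq:dom} passes to the limit.

\emph{Step 2: adding atoms.} Fix $p\in\mP(\Omega)$ and $0<m<1$. Let $\Gamma=\{tz\mid t>0,\ z\in Z\}$, and take $\kappa$ from Lemma \ref{lem:cone}. For $N$ large, choose
\[
m_1>\dots>m_N>0,\qquad\sum_jm_j=m,\qquad\sum_jm_j^2<\kappa ,
\]
and distinct points $y_1,\dots,y_N\in[a,b]$. We claim that
\[
\mu=(1-m)p+\sum_jm_j\delta_{y_j}\notin N_\tau .
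\]
Suppose otherwise. Let $(g_0,g_1)\in K_\tau$ be a corresponding pair, and put $T_i=T_{g_{i\#}\mu}$. Since $g_i$ is injective, the atoms of $g_{i\#}\mu$ are exactly the points $g_i(y_j)$, with masses $m_j$. So the disjoint sets $E_j=\{T_0=g_0(y_j)\}$ have $\rho(E_j)=m_j$.

By \eqref{eq:dom} and \eqref{eq:mono}, $T_1(x)=T_1(x')$ for almost every $(x,x')\in E_j\times E_j$. Thus $T_1$ is $\rho$-a.e.\ constant on $E_j$. Its value there is an atom of $g_{1\#}\mu$ of mass at least $m_j$, so it equals $g_1(y_l)$ for some $l\le j$. Induction on $j$ gives $l=j$, because for $l<j$ the set $E_l$ already accounts for the whole mass of $g_1(y_l)$. Hence
\[
T_0=g_0(y_j)\quad\text{and}\quad T_1=g_1(y_j)\qquad\rho\text{-a.e. on }E_j .
\]

Now let $j\ne l$. By \eqref{eq:mono}, almost every $(x,x')\in E_j\times E_l$ satisfies
\[
(x-x')\cdot\big(g_i(y_j)-g_i(y_l)\big)\ge0\qquad\text{for both }i=0\text{ and }i=1 .
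\]
If $x-x'$ were in $\Gamma$, the strict form of \eqref{eq:test} would make one of these two products negative. So, up to a null set, a pair of points of $E=\bigcup_jE_j$ with difference in $\Gamma$ lies in a single $E_j$. Lemma \ref{lem:cone} then gives $\kappa\le\sum_jm_j^2$, a contradiction.

\emph{Step 3: smoothing.} For small $\eps$, the density $(1-m)p+\sum_jm_j\eta_\eps(\cdot-y_j)$ belongs to $\mP(\Omega)$ and is within $2m$ of $p$ in $L^1$. It tends weakly to $\mu$ as $\eps\to0$, so by Steps 1 and 2 it is eventually outside $N_\tau$. Since $p$ and $m$ were arbitrary, $N_\tau\cap\mP(\Omega)$ has empty interior. It is closed by Step 1.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
By Lemma \ref{lem:nowhere} and Baire's theorem,
\[
\cG=\mP(\Omega)\setminus\bigcup_\tau N_\tau
\]
is a dense $G_\delta$ set. Let $p,g_0,g_1$ be as in the proposition, and suppose that the conclusion fails. By Lemma \ref{lem:local} there are an interior point $y$ of $\Omega$ and a vector $e\neq0$ such that $u=J_{g_0}(y)e$ and $v=J_{g_1}(y)e$ have different directions. The vector $z=u/|u|-v/|v|$ satisfies
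\[
z\cdot J_{g_0}(y)e>0>z\cdot J_{g_1}(y)e .
\]
These inequalities persist under small changes of $(y,e,z)$. Integrating them gives \eqref{eq:test} for a short segment $[a,b]$ near $y$ with rational endpoints, and a small rational ball $Z$ near $z$.

Both maps are bounded and bi-Lipschitz on $\Omega$, and \eqref{eq:dom} remains true when $n$ increases. So for large $n$ we have $p\in N_\tau$ with $\tau=(n,a,b,Z)$. This contradicts $p\in\cG$.
\end{proof}

\subsubsection{Templates with two bumps}
Theorems \ref{thm:all} and \ref{thm:stab} use templates close to a two-point measure. Rotating such a measure is the standard way to see that the LOT transform is no better than $\frac12$-H\"older \cite{MDC}. Here we need a lower bound on the distance to a whole class, valid for every reference.

Let $\cE_s$ be the set of maps that are constant on some set $A$ with $\rho(A)=s$, and constant on its complement $A^c$.

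\begin{lemma}\label{lem:two}
There is $c=c(r)>0$ with the following property. Let $u,v\neq0$ form an angle $\theta\in(0,\pi]$. Then there are $s\in(0,1)$ and half-spaces $H=\{x\cdot u>\alpha\}$ and $H'=\{x\cdot v>\alpha'\}$, both of $\rho$-measure $s$, such that $M=\frac12(u\mathbf 1_H+v\mathbf 1_{H'})$ satisfies
\[
\dist(M,\cE_s)^2\ge c\,\theta\min(|u|,|v|)^2 .
\]
\end{lemma}

\begin{proof}
\emph{Choice of $s$.} This step is a continuous form of the comparison between Kendall's and Spearman's rank distances \cite{DG}. Let $X,\tilde X$ be independent with law $\rho$. The variables
\[
\xi=\rho\{x\mid x\cdot u>X\cdot u\},\qquad\zeta=\rho\{x\mid x\cdot v>X\cdot v\}
\]
are uniform on $[0,1]$. Define $\tilde\xi,\tilde\zeta$ from $\tilde X$ in the same way. For the half-spaces of measure $s$, put
\[
\omega(s)=\rho(H\setminus H')=\rho(H'\setminus H)=\mathbb P(\xi<s\le\zeta).
\]
This function is continuous, vanishes at $0$ and $1$, and satisfies $2\int_0^1\omega=\mathbb E|\xi-\zeta|$.

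By \eqref{eq:auto}, the density of $X-\tilde X$ is bounded below on a ball around $0$. Hence $(X-\tilde X)\cdot u$ and $(X-\tilde X)\cdot v$ have opposite signs with probability at least $c_1\theta$, where $c_1=c_1(r)>0$. On this event $(\xi-\tilde\xi)(\zeta-\tilde\zeta)\le0$, and so $|\xi-\tilde\xi|\le|\xi-\zeta|+|\tilde\xi-\tilde\zeta|$. By symmetry and independence,
\[
c_1\theta\le2\,\mathbb P\big(|\xi-\tilde\xi|\le2|\xi-\zeta|\big)\le8\,\mathbb E|\xi-\zeta|\le16\max\omega .
\]
Choose $s$ with $\omega:=\omega(s)=c_1\theta/16$. Note that $\omega\le1/16$.

\emph{The lower bound.} The regions $H\cap H'$, $H\setminus H'$, $(H\cup H')^c$ and $H'\setminus H$ have measures $s-\omega$, $\omega$, $1-s-\omega$ and $\omega$. The values of $M$ on them are the consecutive vertices of a possibly degenerate parallelogram. Its sides, and at least one diagonal, have length at least $\ell=\frac12\min(|u|,|v|)$.

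Let $S\in\cE_s$ be constant on $A$ and on $A^c$, and put $B=\{|M-S|\ge\ell/2\}$. Suppose that $\rho(B)<\omega/2$. On each of $A\setminus B$ and $A^c\setminus B$, any two values of $M$ differ by less than $\ell$. This has two consequences.

First, three of the regions carry values that are pairwise at least $\ell$ apart, so one region is contained in $B$. It cannot be one of measure $\omega$. Therefore $\min(s,1-s)<3\omega/2$.

Second, neither $A\setminus B$ nor $A^c\setminus B$ meets both $H\triangle H'$ and its complement. So outside $B$, the set $H\triangle H'$ coincides with one of $\emptyset,A,A^c,\R^d$. Since $\rho(H\triangle H')=2\omega$, one of the numbers $0,s,1-s,1$ lies in $(3\omega/2,5\omega/2)$.

These two statements contradict each other, since $5\omega/2<1-3\omega/2$. Thus $\rho(B)\ge\omega/2$, and $\|M-S\|^2\ge\omega\ell^2/8$.
\end{proof}

We apply the lemma as follows. Let $g_0,g_1\in\Diff$ and $a\ne b$, and suppose that $u=g_0(a)-g_0(b)$ and $v=g_1(a)-g_1(b)$ form an angle $\theta>0$. With $s$ from Lemma \ref{lem:two}, put
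\[
p^\eps=s\,\eta_\eps(\cdot-a)+(1-s)\,\eta_\eps(\cdot-b),\qquad M_\eps=\tfrac12\big(T_{g_{0\#}p^\eps}+T_{g_{1\#}p^\eps}\big).
\]
The optimal map onto $s\delta_{g_0(a)}+(1-s)\delta_{g_0(b)}$ is $g_0(b)+u\mathbf 1_H$, and similarly for $g_1$. By Theorem \ref{thm:brenier}, $M_\eps$ converges to $M$ plus a constant. Since $\cE_s$ is invariant under adding constants,
\begin{equation}\label{eq:bump}
\lim_{\eps\to0}\dist(M_\eps,\cE_s)^2\ge c\,\theta\min(|u|,|v|)^2 .
\end{equation}

\subsubsection{Proofs of Theorem \ref{thm:all} and Corollary \ref{cor:groups}}

\begin{proof}[Proof of Theorem \ref{thm:all}]
The implication (iii)$\Rightarrow$(i) follows from \eqref{eq:known}, and (i)$\Rightarrow$(ii) is trivial.

Assume (ii). Let $g_0=h_0^{-1}$ and $g_1\in\MS^{-1}$, and suppose that $\theta>0$ for some $a\neq b$. By convexity, $M_\eps=T_{g_\#p^\eps}$ for some $g\in\Diff$ depending on $\eps$. For small $\eps$, the support of $g_\#p^\eps$ consists of the two disjoint connected sets $g(\overline B(a,\eps))$ and $g(\overline B(b,\eps))$, of masses $s$ and $1-s$.

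By its definition, $M_\eps$ takes its values $\rho$-a.e.\ in four closed balls of radius $O(\eps)$, with a constant independent of $g$. So the two connected sets have diameter $O(\eps)$. Hence $\dist(M_\eps,\cE_s)=O(\eps)$, contradicting \eqref{eq:bump}.

Thus $\theta=0$ for all $a\ne b$. Let $b$ tend to $a$ along lines and apply Lemma \ref{lem:local} with $D=\R^d$. We obtain $g_1=L\circ g_0$ with $L\in\Ha$. The resulting set $\cC$ is convex, as in the proof of Theorem \ref{thm:main}(a).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:groups}]
The classes partition $\widehat\mP_d$, so (i) implies (ii).

For the converse, recall that $\widehat\mP_d$ is convex. Indeed, the gradient of a convex function pushes $\rho$ to an absolutely continuous measure exactly when its Alexandrov Hessian is positive definite $\rho$-a.e.\ (\cite[Theorem 4.4]{mccann} and \cite[Lemma 5.5.3]{AGS}), and this condition is preserved by convex combinations. So a point in the convex hull of one class lies in some class. Under (ii) it must be the same class.

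By Theorem \ref{thm:all} with $h_0=\id$, (i) holds if and only if $\cH$ is a convex subgroup of $\Ha$. The groups in (iii) are of this kind. Conversely, let $\cH\subset\Ha$ be a convex subgroup. Its translations form a convex subgroup of $\R^d$, hence a linear subspace $U$. If $\cH$ has an element that is not a translation, that element has a fixed point $x_0$. The ratios of the elements of $\cH$ fixing $x_0$ form a nontrivial convex subgroup of $(0,\infty)$, hence all of $(0,\infty)$. Therefore
\[
\cH=\{x\mapsto x_0+a(x-x_0)+u\mid a>0,\ u\in U\},
\]
which is the stabilizer of $x_0+U$ in $\Ha$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:stab}}

\begin{proof}
Write $\delta=\delta(\MS)$, which we may assume finite, and $\gamma=\Lambda\delta^2$. All implied constants depend only on $r$ and $\Omega$.

Let $g\in\MS^{-1}$ and let $a\ne b$ be interior points of $\Omega$. We use \eqref{eq:bump} with $g_0=\id$ and $g_1=g$, so that $u=a-b$ and $v=g(a)-g(b)$. For small $\eps$, every element of $\widehat\GM_{p^\eps,\MS}$ is within $\Lambda\eps$ of $\cE_s$. Hence $\dist(M_\eps,\cE_s)\le\delta+\Lambda\eps$, and
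\[
c\,\theta\min(|u|,|v|)^2\le\delta^2 .
\]
This is also true if $\theta=0$. The bi-Lipschitz bound gives $|v|/\min(|u|,|v|)^2\le\Lambda/|u|$. So with $\lambda_{ab}=|v|/|u|>0$,
\begin{equation}\label{eq:chord}
|g(a)-g(b)-\lambda_{ab}(a-b)|\le|v|\,\theta\le\frac{\gamma}{c\,|a-b|}.
\end{equation}

Fix three non-collinear interior points $z_1,z_2,z_3$, and write $\lambda_{ij}=\lambda_{z_iz_j}$. Summing around the triangle and using \eqref{eq:chord}, we get
\[
(\lambda_{23}-\lambda_{12})(z_2-z_3)+(\lambda_{31}-\lambda_{12})(z_3-z_1)=O(\gamma).
\]
So the $\lambda_{ij}$ differ by $O(\gamma)$. Put $L(y)=g(z_1)+\lambda_{12}(y-z_1)$ and $f=g-L$. Then $L\in\Ha$, and $f(z_i)=O(\gamma)$ for each $i$.

By compactness, for every $y\in\Omega$ some two vectors $y-z_i$ and $y-z_j$ span a parallelogram whose area is bounded below, uniformly in $y$. Their lengths and the sine of their angle are then bounded below too. For interior $y$, \eqref{eq:chord} shows that $f(y)$ is within $O(\gamma)$ of both lines $\R(y-z_i)$ and $\R(y-z_j)$. Hence $f(y)=O(\gamma)$. By continuity this holds on all of $\Omega$, which proves the estimate.

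For optimality, let $r$ be uniform on the unit ball $B_1$. Let $R_t$ be the rotation by the angle $t$ in the first two coordinates, and put $\MS_\sigma=\{R_t\mid|t|\le\sigma\}$ for $0<\sigma<1$. Here $\Lambda=1$. Choose $a,b\in\Omega$ with $a-b=\ell e_1$ and $\ell>0$. For every $L\in\Ha$, the second coordinate of $(R_\sigma-L)(a)-(R_\sigma-L)(b)$ is $\ell\sin\sigma$. So the left side of the estimate is at least $\frac\ell2\sin\sigma$.

Now let $p\in\mP(\Omega)$, $T=\widehat p=\nabla\phi$ and $K=\max_{y\in\Omega}|y|$. Since $r$ is rotation invariant, $T_{R_{t\#}p}=R_t\circ T\circ R_{-t}$. We have $|T|\le K$ a.e.\ in $B_1$, and convexity gives
\[
\int_{B_1}|T\circ R_{-t}-T|\,dx\le|t|\int_{B_1}|D^2\phi|\le|t|\int_{B_1}\Delta\phi\le|t|\,K\,|\partial B_1| .
\]
For smooth $\phi$ this follows by integrating along rotations and using the divergence theorem. The general case follows by mollifying on smaller concentric balls. As $T$ is bounded, we obtain $\|T_{R_{t\#}p}-T\|^2=O(|t|)$ uniformly in $p$. Taking $h=\id$ in the definition of $\delta$ yields $\delta(\MS_\sigma)^2=O(\sigma)$. Letting $\sigma\to0$ rules out every exponent larger than $2$.
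\end{proof}

\section{Summary and open questions}\label{sec:summary}

\subsection{Summary of the results}
In dimension $d\ge2$, a generic template has a convex class only when the members of that class differ by translations and isotropic scalings. The restriction found in \cite{ALR} for the composition property is therefore a restriction on convexity itself. For uniformly bi-Lipschitz families it is stable, with a quadratic rate. In dimension one, every closed convex group is described by fixed points, intervals on which it is affine, and affine symmetries.

\subsection{Open questions}
\begin{enumerate}[(1)]
\item The templates in Theorem \ref{thm:main} come from Baire's theorem in $L^1$, so they are not explicit and may be unbounded. Can a single bounded or continuous template serve for all sets $\MS$ at once?
\item For generic $p$, are the transforms $\widehat{p_{h_1}},\dots,\widehat{p_{h_k}}$ linearly independent whenever no two of the maps $h_i^{-1}|_\Omega$ differ by an element of $\Ha$?
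\item Which convex groups in $\FS_d^G$ generate convex classes for the exceptional templates of Remark \ref{rem:generic}? This question from \cite{ALR} is not settled here.
\end{enumerate}

\end{document}
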